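# HOW SLOWLY A GLOBALIZED SEQUENTIAL QUADRATIC PROGRAMMING METHOD CAN CONVERGE TO A CRITICAL LAGRANGE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Near a singular solution of the Lagrange optimality system that is 2-regular in a null direction, full-step sequential quadratic programming converges with ratio $1/2$ from a set of density one. We show that the Armijo linesearch for the $l_1$-penalty function can destroy this behavior when the constraint Jacobian vanishes at the solution. Our example is one quadratic problem with four variables and two constraints. Let the backtracking factor be $\theta\le 1/2$, let the penalty parameters be at least $1$, let $\alpha$ be any sufficiently small power of $\theta$, and let the parameter of the descent test be $\rho\le7\alpha$. Then, from an open truncated cone of starting points, the true Hessian is always accepted, every stepsize equals $\alpha$, and the iterates converge to the singular solution with primal R-factor $1-\alpha$. For nondecreasing penalty parameters with a fixed bound, a matching upper estimate shows that the worst R-factor is $1-\Theta(\rho)$. In contrast, consider one fully degenerate constraint and a 2-regular multiplier that is critical of order 1 and satisfies the second-order necessary condition. We prove that the unit stepsize is then ultimately accepted along almost every direction, for a known penalty rule, an Armijo parameter at most $1/2$, and $\rho$ small enough depending on the direction.

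**Key words:** equality-constrained optimization; critical Lagrange multiplier; 2-regularity; sequential quadratic programming; exact penalty function; Maratos effect; worst-case convergence rate.

**AMS subject classifications:** 49M15, 65K05, 90C30, 90C55.

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ have locally Lipschitz third derivatives. If the constraints are degenerate at a solution $\bar x$, the dual iterates of sequential quadratic programming (SQP) tend to approach a critical Lagrange multiplier [7, Section 7.1]. Convergence is then only linear, but it has a rigid form. Under a 2-regularity condition, Newton's method halves the error asymptotically, from a set of starting points of density one [5]. Doubling the step therefore gives a much better approximation of the solution.

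A practical method benefits from this only if its linesearch eventually leaves the Newton step alone. Fischer, Izmailov and Solodov [4] proved that this happens, again on a set of density one, when the merit function is the residual. Later work on nonlinear equations treats weaker smoothness [3] and extrapolation for other Newton-type methods [8].

For the $l_1$-penalty function, the closest result is that of Izmailov [6, Theorem 3.1]. It gives acceptance of the true Hessian, and ultimately of the unit stepsize, near 2-regular multipliers critical of order 1. However, it excludes all starting directions with primal part in $\ker h'(\bar x)$, so it gives no information if $h'(\bar x)=0$. In that case [6, Example 3.3] exhibits a large region where the *first* full step is rejected. It is left open in [6] whether iterates can stay in such a region, whether the excluded set can be reduced, and what happens at multipliers of higher order.

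We address these questions for $h'(\bar x)=0$.

- **Two constraints, criticality of order 2.** The analogue of [6, Theorem 3.1] with a thin excluded set is false. On one fixed problem, each sufficiently small trial stepsize is selected forever from an open truncated cone of starting points (Theorem 3.1). This holds for backtracking factors at most $1/2$, penalty parameters at least $1$, and a descent test parameter $\rho$ at most seven times that stepsize. For nondecreasing penalty parameters with a fixed bound, the resulting R-factor $1-\Theta(\rho)$ is the worst possible (Corollary 3.1). After a linear change of variables, the slow starting points have density arbitrarily close to one (Corollary 3.2).
- **One constraint, criticality of order 1.** Add to the hypotheses of [6] the second-order necessary condition, and let the Armijo parameter be at most $1/2$. Then only a null set of directions has to be excluded, if $\rho$ may depend on the direction (Theorem 4.1). Some directions must be excluded: in [6, Example 3.3] itself there are runs that never take a full step (Example 4.1).

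Rejection of a good full step is the effect discovered by Maratos [9]. Byrd, Marazzi and Nocedal [1] analyzed how linesearch Newton methods can stall at singular nonstationary points. The runs constructed here instead converge to a strict local minimizer and a multiplier, with constant stepsize. Building counterexamples from cycles is an established technique; see Powell [11] and Mascarenhas [10]. The rescaling around the solution follows the spirit of [5], and Section 4 uses the standard bounded distortion argument of one-dimensional dynamics [2].

The norm $\|\cdot\|$ is Euclidean. The R-factor of a sequence $x^k\to\bar x$ is $\limsup_k\|x^k-\bar x\|^{1/k}$. The density of a set at a point is the lower limit of the fraction of volume it occupies in balls shrinking to that point.

Section 2 states the algorithm. Section 3 contains the example and the matching upper bound. Section 4 treats a single constraint, and Section 5 lists what remains open.

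## 2 Preliminaries

Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and for $u=(x,\lambda)$ put

$$\Phi(u)=\Big(\frac{\partial L}{\partial x}(x,\lambda),\,h(x)\Big).$$

Let $\Phi(\bar u)=0$, where $\bar u=(\bar x,\bar\lambda)$, and write $A=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)$. If $h'(\bar x)=0$, the multiplier $\bar\lambda$ is *critical* when $A$ is singular, and its *order* is $\dim\ker A$. The second-order necessary condition is

$$\langle A\xi,\xi\rangle\ge0\quad\forall\,\xi\in\ker h'(\bar x). \tag{2.1}$$

Let $\Pi$ be the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. We call $\Phi$ *2-regular* at $\bar u$ in a direction $v$ if $\Pi\Phi''(\bar u)[v]$ is injective on $\ker\Phi'(\bar u)$. For a unit vector $v$, let $K_{\varepsilon,\delta}(v)$ consist of the points $\bar u+tv'$ with $0<t\le\varepsilon$, $\|v'\|=1$ and $\|v'-v\|\le\delta$.

The following result is [4, Proposition 1], restated in [6, Proposition 2.1]. It goes back to [5].

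**Proposition 2.1** *Let $\Phi$ be 2-regular at $\bar u$ in a unit direction $\bar v\in\ker\Phi'(\bar u)$. For all $\bar\varepsilon,\bar\delta>0$ there are $\varepsilon,\delta>0$ such that the full-step Newton iterates for $\Phi(u)=0$ from any $u^0\in K_{\varepsilon,\delta}(\bar v)$ are uniquely defined, remain in $K_{\bar\varepsilon,\bar\delta}(\bar v)$, and converge to $\bar u$ with*

$$\|u^{k+1}-\bar u\|/\|u^k-\bar u\|\to1/2. \tag{2.2}$$

The Newton step $(\xi,\eta)$ at $(x,\lambda)$ solves

$$\frac{\partial L}{\partial x}(x,\lambda)+\frac{\partial^2L}{\partial x^2}(x,\lambda)\xi+h'(x)^\top\eta=0,\qquad h(x)+h'(x)\xi=0. \tag{2.3}$$

Along such a step, the penalty function $\varphi_c=f+c\|h\|_1$ has directional derivative

$$\varphi_c'(x;\xi)=\langle f'(x),\xi\rangle-c\|h(x)\|_1
=\Big\langle\frac{\partial L}{\partial x}(x,\bar\lambda),\xi\Big\rangle+\langle\bar\lambda,h(x)\rangle-c\|h(x)\|_1. \tag{2.4}$$

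We study the model algorithm of [6].

**Algorithm 2.1** The data are $u^0$, $\bar c>0$, $\rho>0$ and $\sigma,\theta\in(0,1)$. For $k=0,1,\dots$:

1. Find a solution $(\xi^k,\eta^k)$ of (2.3) at $u^k$. Stop if there is none.
2. Select $c_k\ge\|\lambda^k+\eta^k\|_\infty+\bar c$.
3. Stop unless the following descent test holds:
$$\varphi_{c_k}'(x^k;\xi^k)\le-\rho\|\xi^k\|^2. \tag{2.5}$$
4. Let $\alpha_k$ be the largest $a\in\{1,\theta,\theta^2,\dots\}$ with
$$\varphi_{c_k}(x^k+a\xi^k)-\varphi_{c_k}(x^k)-\sigma a\varphi_{c_k}'(x^k;\xi^k)\le0. \tag{2.6}$$
5. Put $u^{k+1}=u^k+\alpha_k(\xi^k,\eta^k)$.

For $\sigma<3/4$, the main theorem of [6] uses in Step 2 the rule

$$c_k=\max\Big\{c_{k-1},\ \frac{4(1-\sigma)\|\lambda^k+\eta^k\|_\infty+\|\lambda^k\|_\infty}{3-4\sigma}+\bar c\Big\},\qquad c_{-1}=0. \tag{2.7}$$

The practical version [6, Algorithm 4.1] may increase $c_k$ further, and it modifies the Hessian only where Algorithm 2.1 would stop. Its accelerated variant also monitors the extrapolated points $u^k+2(\xi^k,\eta^k)$.

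## 3 Permanent rejection of the unit stepsize

After rescaling, the iteration with a small constant stepsize has an attracting cycle of period three. We first construct this cycle, and then verify that near it the linesearch selects exactly that stepsize.

### 3.1 The problem and the limiting cycle

Let $n=4$, $l=2$, and

$$f_0(x)=\tfrac14(x_3^2+x_4^2),\qquad
h_0(x)=\begin{pmatrix}x_4^2+16x_1x_3-14x_2x_3-201x_1^2-356x_1x_2-x_2^2\\ 10x_3^2-40x_2x_3-220x_1^2-400x_1x_2+20x_2^2\end{pmatrix}.$$

We allow arbitrary terms of higher order:

$$f(x)=f_0(x)+O(\|x\|^3),\qquad h(x)=h_0(x)+O(\|x\|^3). \tag{3.1}$$

**Lemma 3.1** *Under (3.1), $\bar x=0$ is a strict local solution of (1.1), and there is $\gamma>0$ such that $\varphi_c(x)\ge\gamma\|x\|^2$ for all $c\ge1$ and all $x$ near $0$. The multiplier $\bar\lambda=0$ is critical of order 2 and satisfies (2.1). The mapping $\Phi$ is 2-regular at $\bar u=0$ in a direction from $\ker\Phi'(0)$.*

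*Proof.* For $\mu=(-6,5)$, the form

$$\langle\mu,h_0(x_1,x_2,0,0)\rangle=106x_1^2+136x_1x_2+106x_2^2$$

is positive definite. By a Schur complement argument, $f_0+t\langle\mu,h_0\rangle$ is positive definite for some small $t\in(0,1/6)$. Since $\varphi_c\ge L(\cdot,t\mu)$ for $c\ge1$, the first assertion follows.

Next, $A=\operatorname{diag}(0,0,1/2,1/2)$. Both $\ker\Phi'(0)$ and $(\operatorname{im}\Phi'(0))^\perp$ are the space of the variables $(x_1,x_2,\lambda)$. For the first coordinate vector $v$, the restriction of $\Pi\Phi''(0)[v]$ to this space is

$$\begin{pmatrix}0&C^\top\\C&0\end{pmatrix},\qquad C=\begin{pmatrix}-402&-356\\-440&-400\end{pmatrix},\qquad\det C=4160\ne0.\qquad∎$$

Thus the density-one results of [4, 5] apply to this problem.

For $z\in\mathbb R^2$ let $G(z)=h_0(z,1,0)$ and $J(z)=G'(z)$, and put $e^1=(1,0)^\top$. Where $J(z)$ is nonsingular, define

$$T_{\beta,\kappa}(z)=z+J(z)^{-1}\big(\kappa e^1+\beta G(z)\big).$$

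Let $\bar z^0=(0,0)$, $\bar z^1=(1,0)$, $\bar z^2=(0,1)$, with indices taken modulo 3. Put $J_i=J(\bar z^i)$ and $N_i=2J_i-J_{i+1}$.

**Lemma 3.2** *The matrices $J_i$ are nonsingular, $T_{0,16}(\bar z^i)=\bar z^{i+1}$, and $T_{0,16}'(\bar z^i)=J_i^{-1}N_i$. Each of the matrices*

$$P=J_2^{-1}N_2J_1^{-1}N_1J_0^{-1}N_0,\qquad D=N_0J_0^{-1}N_1J_1^{-1}N_2J_2^{-1}$$

*has the eigenvalues $0$ and $169/880$.*

*Proof.* We have $J_i=W\hat J_i$, where

$$W=\begin{pmatrix}8&30\\0&40\end{pmatrix},\quad
\hat J_0=\begin{pmatrix}2&2\\0&-1\end{pmatrix},\quad
\hat J_1=\begin{pmatrix}-7&-5\\-11&-11\end{pmatrix},\quad
\hat J_2=\begin{pmatrix}-5&-2\\-10&0\end{pmatrix}.$$

These matrices are nonsingular and $J_i(\bar z^{i+1}-\bar z^i)=16e^1$, which gives the cycle. To obtain the derivative, differentiate $J(z)(T_{0,16}(z)-z)=16e^1$ and use $G''[\bar z^{i+1}-\bar z^i]=J_{i+1}-J_i$.

The factor $W$ does not affect the spectra of $P$ and $D$. Writing $N_i=W\hat N_i$, we get

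$$\hat N_0=\binom11(11,\ 9),\qquad
\hat N_1=\begin{pmatrix}-9&-8\\-12&-22\end{pmatrix},\qquad
\hat N_2=\begin{pmatrix}-12&-6\\-20&1\end{pmatrix}.$$

So $P$ and $D$ are singular. Moreover,

$$\binom11\xrightarrow{\hat J_0^{-1}}\frac12\binom{3}{-2}\xrightarrow{\hat J_1^{-1}\hat N_1}\frac1{44}\binom{161}{-177}\xrightarrow{\hat J_2^{-1}\hat N_2}\frac1{880}\binom{6794}{-8285},$$

$$\binom11\xrightarrow{\hat J_2^{-1}}\frac1{20}\binom{-2}{-5}\xrightarrow{\hat J_1^{-1}\hat N_2}\frac1{440}\binom{-419}{349}\xrightarrow{\hat J_0^{-1}\hat N_1}\frac1{880}\binom{-4321}{5300}.$$

The traces of $P$ and $D$ are the products of $(11,9)$ with the two final vectors. Both equal $169/880$. ∎

### 3.2 Behavior with a constant stepsize

Write $x=t\hat x$ with $\hat x=(z,1,w)$, and $\xi=t\hat\xi$. We use $\omega=(t,\lambda,z,w)$ as coordinates. Divide the first equation in (2.3) by $t$ and the second by $t^2$. By Taylor's formula with integral remainder, the coefficients of the resulting system for $(\hat\xi,\eta)$ are $C^1$ in $\omega$, including at $t=0$. At $t=0$ this is the system (2.3) for $(f_0,h_0)$ at $(\hat x,\lambda)$.

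Let $t=0$, $\lambda=0$, and let $J(z)$ be nonsingular. The first two rows of the system give $\eta=0$. The next two give $(\hat\xi_3,\hat\xi_4)=-(1,w)$. The last two, together with Euler's identity $h_0'(\hat x)\hat x=2h_0(\hat x)$, give

$$\hat x+\hat\xi=(d,0,0),\qquad d=J(z)^{-1}\big(G(z)+w^2e^1\big). \tag{3.2}$$

The system is therefore nonsingular, and $(\hat\xi,\eta)$ is a $C^1$ function of $\omega$ near such a point.

For $\alpha\in(0,1)$, the update $u\mapsto u+\alpha(\xi,\eta)$ becomes a $C^1$ map $F_\alpha:\omega\mapsto\omega_+$ there, with $t_+=t(1+\alpha\hat\xi_3)$. Put $\beta=\alpha/(1-\alpha)$. By (3.2), $\hat x+\alpha\hat\xi=(1-\alpha)(z+\beta d,1,w)$, so

$$F_\alpha(0,0,z,w)=\big(0,0,T_{\beta,\beta w^2}(z),w\big). \tag{3.3}$$

**Lemma 3.3** *For all sufficiently small $\alpha>0$, the map $F_\alpha$ has a cycle*

$$\omega_\alpha^i=(0,0,z_\alpha^i,4/\sqrt\beta),\quad i=0,1,2,$$

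*with $z_\alpha^i\to\bar z^i$ as $\alpha\to0$. For every neighborhood $\Omega$ of this cycle there is a neighborhood $\Omega_0$ of $\omega^0_\alpha$ with the following property. Every orbit $\{\omega^k\}$ of $F_\alpha$ starting in $\Omega_0$ stays in $\Omega$, satisfies $(t_k,\lambda^k)\to0$, and converges along each residue class of $k$ modulo 3.*

*Proof.* Since $1$ is not an eigenvalue of $P$, the implicit function theorem gives a fixed point $z(\beta,\kappa)$ of $T^3_{\beta,\kappa}$. It is smooth in $(\beta,\kappa)$ near $(0,16)$, and $z(0,16)=\bar z^0$. By (3.3), for small $\alpha$ the map $F_\alpha^3$ has a curve of fixed points $(0,0,z(\beta,\beta w^2),w)$, with $w$ near $4/\sqrt\beta$. The value $w=4/\sqrt\beta$ gives the cycle.

We next linearize the dual update. For $t=0$, the first two rows of the scaled system are

$$\Big(\frac{\partial h_0}{\partial(x_1,x_2)}(\hat x+\hat\xi)\Big)^{\!\top}\lambda+J(z)^\top\eta=0.$$

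The partial Jacobian here is linear in its argument. By (3.2), at $\lambda=0$ it equals $(J(z_+)-J(z))/\beta$, where $z_+=z+\beta d$. Hence

$$\lambda_+^\top=\lambda^\top\big((2-\alpha)J(z)-(1-\alpha)J(z_+)\big)J(z)^{-1}+o(\|\lambda\|). \tag{3.4}$$

Put $\zeta=(t,\lambda,z-z(\beta,\beta w^2))$, and write $F_\alpha^3$ as $(\zeta,w)\mapsto(Z(\zeta,w),Y(\zeta,w))$. Then $Z(0,w)=0$ and $Y(0,w)=w$.

The sets $\{t=0\}$ and $\{t=0,\lambda=0\}$ are invariant, and $w$ is preserved on the latter. So $\frac{\partial Z}{\partial\zeta}(0,4/\sqrt\beta)$ is block triangular. Its first diagonal block is $(1-\alpha)^3$. By (3.4) and (3.3), the other two tend to $D^\top$ and $P$ as $\alpha\to0$. By Lemma 3.2, its spectral radius is less than 1 for small $\alpha$.

Fix such an $\alpha$. In a suitable norm $|\cdot|$, the mean value theorem gives $\vartheta<1$ and $C>0$ such that

$$|Z(\zeta,w)|\le\vartheta|\zeta|,\qquad |Y(\zeta,w)-w|\le C|\zeta|$$

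near $(0,4/\sqrt\beta)$. By induction, along an orbit of $F_\alpha^3$ starting close enough to this point, $\zeta$ decreases geometrically and the total variation of $w$ is at most $C|\zeta^0|/(1-\vartheta)$. The assertions follow from this and the continuity of $F_\alpha$. ∎

### 3.3 Behavior of the linesearch

**Lemma 3.4** *Let $\sigma\in(0,1)$. For all sufficiently small $\alpha>0$, the cycle of Lemma 3.3 has a neighborhood $\Omega$ such that the following hold at every $\omega\in\Omega$ with $t\ne0$, for every $c\ge1$:*

*(a) the Armijo inequality (2.6) holds for $a=\alpha$ and fails for every $a\in[2\alpha,1]$;*

*(b) $\varphi_c'(x;\xi)\le-7c\alpha\|\xi\|^2$;*

*(c) $\|x+2\xi\|\ge\|x\|/(3\sqrt\alpha)$.*

*Proof.* Divide the left-hand side of (2.6) by $ct^2$. The result has the form $R_h(a)+R_f(a)/c$, where the contributions $R_h$ of $h$ and $R_f$ of $f$ are continuous in $(a,\omega)$, including at $t=0$. For fixed $\alpha$, the relevant values of $a$ form a compact set, and $1/c\in[0,1]$. It therefore suffices to prove strict inequalities at the three points $\omega_\alpha^i$, for all $1/c\in[0,1]$.

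At such a point write $h_0(\hat x)=(m,g)$ and

$$r=\alpha^2h_0(d,0,0)=(1-\alpha)^2h_0(z_\alpha^{i+1}-z_\alpha^i,0,0).$$

Since $w^2=16/\beta$, as $\alpha\to0$ we have

$$\alpha m\to16,\quad\alpha f_0(\hat x)\to4,\quad\sqrt\alpha\,\|\hat x\|\to4,\quad\alpha\hat\xi\to(\bar z^{i+1}-\bar z^i,0,0). \tag{3.5}$$

The limits of the remaining quantities are as follows.

| $i$ | $g$ | $r_1$ | $r_2$ | $r_1+\lvert g+r_2\rvert-\lvert g\rvert$ | $r_1+\lvert r_2\rvert-\lvert g\rvert/2$ |
|---|---|---|---|---|---|
| 0 | 10 | −201 | −220 | −1 | 14 |
| 1 | −210 | 154 | 200 | −46 | 249 |
| 2 | −10 | −1 | 20 | −1 | 14 |

Put $a=\tau\alpha$. As $h_0$ is quadratic and $h_0'(\hat x)\hat\xi=-h_0(\hat x)$,

$$h_0(\hat x+a\hat\xi)=(1-a)h_0(\hat x)+a^2h_0(\hat x+\hat\xi)=(1-a)(m,g)+\tau^2r.$$

Since $m>0$ for small $\alpha$, this and (3.2) give

$$R_h(a)=\|(1-a)(m,g)+\tau^2r\|_1-(1-\sigma a)(m+|g|),\qquad R_f(a)=a(a-2+2\sigma)f_0(\hat x).$$

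Let $\tau=1$. Then $R_f(\alpha)\to-8(1-\sigma)<0$. Since $m\to+\infty$,

$$R_h(\alpha)=-16(1-\sigma)+r_1+|g+r_2|-|g|+o(1),$$

which is negative for small $\alpha$ by the table.

Let $2\le\tau\le1/\alpha$. Then

$$R_h(a)\ge\tau^2(r_1+|r_2|)-\tau\alpha m-2|g|,\qquad R_f(a)/c\ge-2\tau\alpha f_0(\hat x).$$

Therefore

$$\frac{R_h(a)+R_f(a)/c}{\tau^2}\ge r_1+|r_2|-\frac{|g|}2-\frac{\alpha m+2\alpha f_0(\hat x)}2.$$

The right-hand side is independent of $\tau$ and $c$, and its limit is at least $14-12=2$. This proves (a).

At the cycle, $\langle f_0'(\hat x),\hat\xi\rangle=-2f_0(\hat x)<0$. From (3.5) and $1\le\|\bar z^{i+1}-\bar z^i\|^2\le2$ we obtain, for small $\alpha$,

$$\|h_0(\hat x)\|_1>7\alpha\|\hat\xi\|^2,\qquad 3\sqrt\alpha\,\|\hat x+2\hat\xi\|>\|\hat x\|.$$

These three strict inequalities persist near the cycle for the scaled quantities. They give (b), by (2.4), and (c). ∎

### 3.4 An upper bound on the R-factor

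The next estimate concerns a general problem (1.1), with no assumption on the rank of $h'(\bar x)$. The stepsize bound in its proof is standard; see [6, Lemma 3.5].

**Proposition 3.1** *Let Algorithm 2.1 generate a sequence converging to a zero $\bar u$ of $\Phi$ that satisfies (2.1), and let $c_k\to c<\infty$. Suppose that $\varphi_c(x)-f(\bar x)\ge\gamma\|x-\bar x\|^2$ near $\bar x$, with $\gamma>0$. Let $\ell>0$ be a Lipschitz constant of $f'$ and of all $h_i'$ near $\bar x$. Then the R-factor of $\{x^k\}$ is at most $\sqrt{1-\sigma\hat\alpha}$, where*

$$\hat\alpha=\min\Big\{1,\ \frac{2\theta(1-\sigma)\rho}{\ell(1+lc)}\Big\}.$$

*Proof.* Take $\bar x=0$ and $f(0)=0$, and put

$$\Delta_k=-\varphi'_{c_k}(x^k;\xi^k),\quad p_k=c_k\|h(x^k)\|_1-\langle\bar\lambda,h(x^k)\rangle,\quad m_k=\|x^k\|^2+\|h(x^k)\|_1.$$

By (2.4) and (2.5), $\rho\|\xi^k\|^2\le\Delta_k\le o(1)\|\xi^k\|+o(1)$. Hence $\xi^k\to0$. For large $k$ and $a\in(0,1]$,

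$$\varphi_{c_k}(x^k+a\xi^k)\le\varphi_{c_k}(x^k)-a\Delta_k+\tfrac12\ell(1+lc_k)a^2\|\xi^k\|^2.$$

With (2.5), this gives $\liminf\alpha_k\ge\hat\alpha$. Consequently $\eta^k=(\lambda^{k+1}-\lambda^k)/\alpha_k\to0$, and $c\ge\|\bar\lambda\|_\infty+\bar c$.

The distance from $x^k$ to $\ker h'(0)$ is $O(\|h'(0)x^k\|)=O(m_k)$. So (2.1) yields

$$\langle Ax^k,x^k\rangle\ge-o(m_k). \tag{3.6}$$

Put

$$\psi_k=\varphi_{c_k}(x^k)=\tfrac12\langle Ax^k,x^k\rangle+p_k+o(m_k).$$

By (3.6), $\psi_k\ge\bar c\|h(x^k)\|_1-o(m_k)$. By quadratic growth, $\psi_k\ge\gamma\|x^k\|^2-o(m_k)$. Thus $\psi_k$ is at least a fixed positive multiple of $m_k$ for large $k$.

Multiply the first equation in (2.3) by $x^k$. Since $h'(x^k)x^k=O(m_k)$ and $\lambda^k+\eta^k\to\bar\lambda$, we get

$$-\langle Ax^k,\xi^k\rangle=\langle Ax^k,x^k\rangle+o\big(m_k+\|x^k\|\|\xi^k\|\big).$$

Here $\|x^k\|\|\xi^k\|\le m_k+\Delta_k/\rho$. Substituting into (2.4) and using (3.6),

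$$(1+o(1))\Delta_k=\langle Ax^k,x^k\rangle+p_k+o(m_k)\ge(1-o(1))\psi_k.$$

Finally, $\varphi_{c_k}(x^{k+1})=(1+o(1))\psi_{k+1}$, because $c_{k+1}-c_k\to0$. So (2.6) gives $\psi_{k+1}\le(1-\sigma\hat\alpha+o(1))\psi_k$. Since $\|x^k\|^2=O(\psi_k)$, the claim follows. ∎

### 3.5 Main result

**Theorem 3.1** *Let (3.1) hold, and let $\sigma\in(0,1)$ and $\theta\in(0,1/2]$. For every sufficiently small $\alpha\in\{\theta,\theta^2,\dots\}$ there are a nonempty open cone $\mathcal K=-\mathcal K\subset\mathbb R^4\setminus\{0\}$ and $\varepsilon>0$ with the following property.*

*Let $\bar c\ge1$, $0<\rho\le7\bar c\alpha$, $x^0\in\mathcal K$ and $\|u^0\|<\varepsilon$. Then, whatever values $c_k$ are selected in Step 2, Algorithm 2.1 never stops, and*

$$\alpha_k=\alpha\ \text{ for all }k,\qquad u^k\to0,\qquad\frac{\|x^{k+3}\|}{\|x^k\|}\to(1-\alpha)^3.$$

*In particular, the R-factor of $\{x^k\}$ is $1-\alpha$. The extrapolated points satisfy $\|x^k+2\xi^k\|\ge\|x^k\|/(3\sqrt\alpha)$ for all $k$.*

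*Proof.* Take $\Omega$ from Lemma 3.4, and then $\Omega_0$ from Lemma 3.3. The set $\Omega_0$ contains a product

$$\{|t|<\varepsilon\}\times\{\|\lambda\|<\varepsilon\}\times\mathcal O$$

with $\mathcal O$ open and nonempty. Put $\mathcal K=\{t(z,1,w): t\ne0,\ (z,w)\in\mathcal O\}$.

The orbit of $F_\alpha$ from the given starting point stays in $\Omega$ and has $t_k\neq0$. At each of its points, (2.3) has a unique solution, and (2.5) holds by Lemma 3.4(b). Every power of $\theta$ greater than $\alpha$ is at least $2\alpha$, so Step 4 returns $\alpha$ by Lemma 3.4(a). By induction, the algorithm follows this orbit.

By Lemma 3.3, $u^k\to0$ and $\|\hat x^{k+3}\|/\|\hat x^k\|\to1$. By (3.2), $t_{k+1}/t_k\to1-\alpha$. This gives the rate. The last assertion is Lemma 3.4(c). ∎

Since (2.5) never fails, the theorem also applies to [6, Algorithm 4.1].

Multiplying $f$ and $h$ by a common positive constant has the same effect as dividing $\rho$ by it. Hence, for any prescribed $\rho$ and any $\alpha$ as in the theorem, the same runs occur on a multiple of the problem. This covers the parameters $\bar c=1$, $\sigma=0.01$, $\theta=0.5$, $\rho=10^{-9}$ used in [6].

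**Corollary 3.1** *Let (3.1) hold, and let $\sigma\in(0,3/4)$, $\theta\in(0,1/2]$ and $\bar c\ge1$. Let $r_*$ be the supremum of the R-factors of $\{x^k\}$ over all runs of Algorithm 2.1 with rule (2.7) that converge to $\bar u=0$ and satisfy $c_k\le2\bar c$ for all $k$. If $\rho/\bar c$ is small enough, then, with $\ell$ as in Proposition 3.1,*

$$\frac{\theta\sigma(1-\sigma)}{5\ell}\cdot\frac\rho{\bar c}\ \le\ 1-r_*\ \le\ \frac1{7\theta}\cdot\frac\rho{\bar c}.$$

*Proof.* Along these runs, $c_k$ is nondecreasing, with a limit $c$ satisfying $1+2c\le5\bar c$. Lemma 3.1 and Proposition 3.1 give the left inequality.

For the right one, apply Theorem 3.1 with the smallest power $\alpha$ of $\theta$ such that $7\bar c\alpha\ge\rho$. Then $\alpha<\rho/(7\theta\bar c)$. If $\Omega$ is taken small enough, $\lambda^k$ and $\eta^k$ stay so small that (2.7) gives $c_k\le2\bar c$. ∎

**Corollary 3.2** *Fix $\alpha$ and the parameters as in Theorem 3.1. For every $\delta>0$ there is a nonsingular matrix $M$ with the following property. For the problem with data $f(Mx)$ and $h(Mx)$, the starting points from which $\alpha_k\equiv\alpha$ and $u^k\to0$ with primal R-factor $1-\alpha$ contain a set of density at least $1-\delta$ at $0$.*

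*Proof.* Fix $b\in\mathcal K$. Let $M$ multiply $b$ by $N\ge1$ and act as the identity on $b^\perp$. The Newton step and (2.6) are invariant under this change of variables. The test (2.5) remains valid because $\|M^{-1}\xi\|\le\|\xi\|$. So the conclusion holds for all small $u^0$ with $Mx^0\in\mathcal K$.

Every $x\notin b^\perp$ satisfies $Mx\in\mathcal K$ for all large $N$. By dominated convergence, the normalized spherical measure of $M^{-1}\mathcal K$ tends to 1 as $N\to\infty$. ∎

The change of variables preserves 2-regularity. On the same problem, the method without linesearch therefore converges with ratio $1/2$ from a set of density one [5].

## 4 The case of a single constraint

Throughout this section, $\Phi(\bar u)=0$ and

$$l=1,\qquad h'(\bar x)=0,\qquad A\succeq0,\qquad\ker A=\operatorname{span}\{e\},\qquad h''(\bar x)[e,e]\ne0. \tag{4.1}$$

These are the hypotheses of [6, Theorem 3.1] in the case $h'(\bar x)=0$, together with (2.1). We fix $\bar c>0$, $\sigma\in(0,1/2]$ and $\theta\in(0,1)$, and we use rule (2.7).

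### 4.1 The limiting iteration

Take $\bar x=0$, and put $B=h''(0)$ and $q(x)=\frac12\langle Bx,x\rangle$. By changing the signs of $h$ and $\lambda$ if necessary, and rescaling $e$, we may assume that $\langle Be,e\rangle=1$. Write $x=se+y$ with $\langle Be,y\rangle=0$.

Let $u=\bar u+t(x,\mu)$, and denote the Newton step at $u$ by $t(\xi,\eta)$. In (2.3), divide the second equation and the inner product of the first with $e$ by $t^2$. Divide the projection of the first equation onto $e^\perp$ by $t$. The coefficients extend continuously to $t=0$, where the system becomes

$$A(x+\xi)=0,\qquad q(x)+\langle Bx,\xi\rangle=0,\qquad s\eta=\text{an affine function of }\xi.$$

For $s\ne0$ this system is nonsingular. Thus $(\xi,\eta)$ is continuous in $(t,x,\mu)$ near $t=0$, and at $t=0$

$$\xi=-x+\frac{q(x)}se,\qquad q(x+a\xi)=(1-a)q(x)+\frac{a^2q(x)^2}{2s^2}. \tag{4.2}$$

As $t\to0$, the second argument of the maximum in (2.7) tends to

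$$c_*=\frac{5-4\sigma}{3-4\sigma}|\bar\lambda|+\bar c.$$

The function $p(r)=c_*|r|-\bar\lambda r$ is sublinear, and positive for $r\ne0$. As $t\to0$ and $c\to c_*$, the directional derivative (2.4) divided by $t^2$ tends to

$$-\langle Ax,x\rangle-p(q(x)). \tag{4.3}$$

Likewise, the left-hand side of (2.6) divided by $t^2$ tends to

$$R(a,x)=a\Big(\frac a2-1+\sigma\Big)\langle Ax,x\rangle+p(q(x+a\xi))-(1-\sigma a)p(q(x)). \tag{4.4}$$

The first term is nonpositive for $a\in(0,1]$. By (4.2) and sublinearity,

$$R(a,x)\le-(1-\sigma)a\,p(q(x))+a^2p(1)\frac{q(x)^2}{2s^2}. \tag{4.5}$$

Call $x$ *regular* if $s\ne0$, $q(x)\ne0$, and $R(\theta^j,x)\ne0$ for all $j\ge0$. For regular $x$, let $\alpha(x)$ be the largest $a\in\{1,\theta,\dots\}$ with $R(a,x)<0$. By (4.5), $R(a,\cdot)<0$ near $x$ for all small $a$, uniformly. Hence regular points form an open set, on which $\alpha(\cdot)$ is locally constant.

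The *limiting iteration* is $x\mapsto x+\alpha(x)\xi$. Let $\mathcal G$ be the set of points whose orbit passes only through regular points until it reaches a regular point with $\alpha(x)=1$. This set is an open cone.

**Lemma 4.1** *Let $v^0\in\mathcal G\times\mathbb R$. There are $\bar\rho,\bar t>0$ and a neighborhood $V$ of $v^0$ such that the following holds for $\rho\in(0,\bar\rho]$, $t\in(0,\bar t]$ and $v\in V$. The run from $\bar u+tv$ is infinite, has $\alpha_k=1$ for all large $k$, and converges to $\bar u$ with (2.2).*

*Proof.* Let the first full step of the limiting iteration be its $N$th step. At regular points, (4.3) is negative and all Armijo comparisons are strict. By induction, for small $\rho$, and as $(t,v)\to(0,v^0)$, the first $N$ iterations pass (2.5), take the limiting stepsizes, and have $c_k\to c_*$.

Consequently $(u^N-\bar u)/t$ tends to a vector $(s'e,\mu')$, where $s'\ne0$ by (4.2). Let $\bar v$ be this vector normalized. Then $\bar v\in\ker\Phi'(\bar u)$. Up to nonzero scalings, the operator defining 2-regularity in this direction has the matrix $\begin{pmatrix}*&s'\\s'&0\end{pmatrix}$, which is nonsingular.

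At a nonzero multiple $x$ of $e$, (4.3) is negative and $R(1,x)=(\sigma-3/4)p(q(x))<0$. So there are $\bar\varepsilon,\bar\delta>0$ and an open interval containing $c_*$ such that (2.5), and (2.6) with $a=1$, hold on $K_{\bar\varepsilon,\bar\delta}(\bar v)$ for small $\rho$ and all $c$ in that interval. After reducing $\bar\varepsilon$, rule (2.7) keeps $c_k$ in the interval as long as the iterates stay in this set. Now apply Proposition 2.1 with the starting point $u^N$. ∎

**Lemma 4.2** *The complement of $\mathcal G$ has Lebesgue measure zero.*

*Proof.* By Fubini's theorem, it suffices to consider a line $x=ze+y$, $z\in\mathbb R$, with $y$ fixed. Put $b=\langle By,y\rangle$, so that $q(x)=(z^2+b)/2$. By (4.2), a step of size $a<1$ sends $x$ to $(1-a)(T_a(z)e+y)$, where

$$T_a(z)=z+\beta\,\frac{z^2+b}{2z},\qquad\beta=\frac a{1-a}.$$

Since $R(a,\cdot)$ is homogeneous, we discard the factor $1-a$ and regard the iteration as acting on $z$.

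*Step 1: reduction to an invariant set.* Only countably many $z$ are not regular. Indeed, if $b=0$, then $R<0$ for $z\ne0$ by (4.5). If $b\ne0$, then for each $a$ the function $z^2R$ agrees at every point with one of four polynomials, each with a nonzero constant term.

Let $E$ be the set of $z$ whose orbit is infinite, consists of regular points, and contains no full step. It is forward invariant. Each $T_a$ is at most two-to-one, so $E$ differs from the complement of $\mathcal G$ on the line by a countable set. We must show that $E$ is null.

Suppose that $q>0$ at a point of $E$. Then $|T_a(z)|=|z|+\beta q/|z|$, so $|z|$ and $q$ increase along its orbit. The ratio $q/(2z^2)$ stays bounded, so by (4.5) the stepsizes are bounded away from zero. Hence $|z|\to\infty$ and $q/(2z^2)\to1/4$. Then (4.5) eventually gives $R(1,x)<0$, a contradiction.

Thus $q<0$ on $E$. By homogeneity we may assume that $b=-1$ and $E\subset(-1,1)$.

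*Step 2: bounds on the stepsize.* Let $0<|z|<1$ and $R(a,x)\ge0$. By (4.4),

$$p(q(x+a\xi))\ge(1-\sigma a)p(q(x)).$$

This forces $q(x+a\xi)>0$, since otherwise (4.2) would bound the left-hand side by $(1-a)p(q(x))$. Put $\nu=(1-\sigma)p(-1)/p(1)$. Using (4.2) again, we conclude that

$$a^2(1-z^2)\ge4\nu z^2,\qquad\text{and}\qquad|T_a(z)|>1\ \text{ if }a<1. \tag{4.6}$$

Let $z\in E$, with stepsize $\alpha(z)$ and corresponding value $\beta(z)$. Taking $a=1$ in (4.6) gives $|z|\le z_*:=(1+4\nu)^{-1/2}<1$. Taking $a=\alpha(z)/\theta$ bounds $\beta(z)$ from below, and $|T_{\alpha(z)}(z)|<1$ bounds it from above:

$$2\theta\sqrt\nu\,|z|\le\beta(z)\le\frac{2|z|}{1-z_*}. \tag{4.7}$$

We have $T_a'(\zeta)=1+\beta/2+\beta/(2\zeta^2)$ and $T_a''(\zeta)=-\beta/\zeta^3$. By (4.7), there is $C>0$ such that

$$1+\frac1{C|z|}\le T'_{\alpha(z')}(\zeta)\le\frac C{|z|},\qquad|T''_{\alpha(z')}(\zeta)|\le\frac C{z^2} \tag{4.8}$$

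whenever $z,z'\in E$ and both $z'$ and $\zeta$ lie within $|z|/2$ of $z$.

Fix $0<\epsilon<\min\{1/2,(1-z_*)/C\}$. Then

$$z,z'\in E,\quad|z'-z|\le\epsilon|z|\quad\Longrightarrow\quad\alpha(z')=\alpha(z). \tag{4.9}$$

Otherwise the larger stepsize $a$ is accepted at one of the two points, where $|T_a|\le z_*$ by invariance of $E$. It is rejected at the other, where $|T_a|>1$ by (4.6). This contradicts the upper bound on $T_a'$ in (4.8).

*Step 3: $E$ is dense in no interval.* Suppose that $E$ is dense in an open interval $I$. By (4.9), the stepsize is constant on the part of $E$ in each component of $I\setminus\{0\}$. By the upper bound in (4.7), $0$ is then not in the closure of $I$. So one stepsize $a$ is used on all of $E\cap I$.

The set $E$ is dense in the interval $T_a(I)$, whose length is at least $1+1/C$ times that of $I$ by (4.8). Repeating the argument contradicts $E\subset(-1,1)$.

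*Step 4: $E$ is null.* Suppose not. Take a Lebesgue density point $z_0\in E$, with orbit $\{z_k\}$, and put $V_k=(z_k-\epsilon/C,\,z_k+\epsilon/C)$.

By (4.8), the restriction of $T_{\alpha(z_k)}$ to $\{\zeta:|\zeta-z_k|\le\epsilon|z_k|\}$ has an inverse $S_k$ defined on $V_{k+1}$, and

$$0<S_k'\le\frac C{1+C},\qquad|(\log S_k')'|\le C^3.$$

In particular, $S_k(V_{k+1})\subset V_k$. By (4.9), $S_k$ sends points outside $E$ to points outside $E$.

The composition $S_0\circ\dots\circ S_{k-1}$ maps $V_k$ onto an interval $U_k\ni z_0$ whose length tends to zero. Summing a geometric series shows that the logarithm of its derivative has oscillation bounded independently of $k$. Hence, with $|\cdot|$ denoting measure,

$$\frac{|V_k\setminus E|}{|V_k|}\le\text{const}\cdot\frac{|U_k\setminus E|}{|U_k|}\to0.$$

Passing to a convergent subsequence of $\{z_k\}$, we obtain an interval in which $E$ has full measure. This contradicts Step 3. ∎

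### 4.2 Acceptance of the unit stepsize

Lemmas 4.1 and 4.2, with a finite covering, give the following result.

**Theorem 4.1** *Let (4.1) hold, and consider Algorithm 2.1 with rule (2.7), $\bar c>0$, $\sigma\in(0,1/2]$ and $\theta\in(0,1)$. There is an open cone $\mathcal G\subset\mathbb R^n$ of full measure such that every compact set $V\subset\mathcal G\times\mathbb R$ admits $\bar\rho,\bar t>0$ with the following property. For all $\rho\in(0,\bar\rho]$, $t\in(0,\bar t]$ and $v\in V$, the run from $\bar u+tv$ is infinite, has $\alpha_k=1$ for all large $k$, and converges to $\bar u$ with (2.2).*

In particular, these starting points contain a set whose density at $\bar u$ tends to one as $\rho\to0$. Permanent rejection can still occur along exceptional directions.

**Example 4.1** The problem in [6, Example 3.3] has

$$f(x)=\tfrac12(x_1^2-4x_1x_2+x_2^2),\qquad h(x)=x_1x_2,$$

and satisfies (4.1) with $\bar x=0$, $\bar\lambda=3$. Let $\theta=1/2$, $\sigma\le3/4$ and $\rho\le5/7$.

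Take $\lambda=3$ and any $x$ with $m:=x_1x_2=(x_1-x_2)^2>0$, for instance a nonzero multiple of $(3+\sqrt5,\,2)$. The unique solution of (2.3) is

$$\xi=(x_2-2x_1,\ x_1-2x_2),\qquad\eta=0.$$

So Step 2 requires $c>3$, and

$$\varphi_c(x)=(c-\tfrac12)m,\quad\varphi_c(x+\xi)=(c+3)m,\quad\varphi_c'(x;\xi)=-(c+2)m,\quad\|\xi\|^2=7m.$$

The descent test is passed and the full step is rejected. The half step leads to $(x_2,x_1)/2$, and it is accepted because $\frac34(c-\frac12)\ge\frac\sigma2(c+2)$. The new point is of the same kind as $x$. Hence $\alpha_k=1/2$ for all $k$, and $u^k\to\bar u$.

## 5 Concluding remarks

With the residual as merit function, 2-regularity in a null direction is enough for ultimate acceptance of the full step on a set of density one [4]. With the $l_1$-penalty function it is not, even at a strict minimizer with quadratic growth, and no increase of the penalty parameter repairs this. In the setting of Corollary 3.1, the asymptotic worst-case number of iterations per digit of primal accuracy is of order $\bar c/\rho$. The parameter of the descent test thus determines the worst-case local rate.

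Our example has a vanishing constraint Jacobian and a multiplier of order 2, so it does not contradict [6, Theorem 3.1]. The construction does not cover backtracking factors above $1/2$, nonmonotone linesearch, or second-order corrections. We also leave open whether Theorem 4.1 holds without (2.1), or for $\sigma\in(1/2,3/4)$.
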